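# The Temperature of DG-LMC: Limit Law and Sharp Complexity of Langevin Monte Carlo within Gibbs

Claude

*Autonomous unpublished manuscript*

## Abstract

DG-LMC is a distributed sampler in which each worker performs several unadjusted Langevin steps per communication round, with a step-size proportional to a tolerance parameter. We ask what it samples when the tolerance vanishes. The answer is not the posterior. Each worker acts as a heat bath with an explicit temperature larger than one, and the algorithm samples the resulting steady state. This law is a tempered posterior when the temperatures agree. When they differ, it can concentrate on the wrong mode. For smooth and strongly log-concave targets we quantify the convergence to this limit, and we find the exact worst-case contraction rate for every number of local steps. For bounded condition number and bounded overlap between workers, accuracy $\varepsilon$ costs $\tilde\Theta(\sqrt d/\varepsilon)$ rounds and $\tilde\Theta(d/\varepsilon^2)$ gradients per worker. The previous bounds were $\tilde O(d^2/\varepsilon^2)$ and $\tilde O(d^3/\varepsilon^4)$. Rescaling the local noise restores the correct limit and reduces the gradient cost to $\tilde\Theta(\sqrt d/\varepsilon)$.

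## 1 Introduction

When the observations are spread over $b$ workers connected to a master node, the posterior often takes the form

$$\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\sum_{i=1}^bU_i(A_i\theta),\qquad \theta\in\mathbb R^d,\tag{1}$$

where $A_i\in\mathbb R^{d_i\times d}$ and only worker $i$ can evaluate $U_i$. Asymptotically exact data augmentation (Vono et al., 2020; Rendell et al., 2020) gives each worker a variable $z_i\in\mathbb R^{d_i}$ and a tolerance $\rho_i>0$, and considers

$$\Pi_\rho(\theta,z)\propto\prod_{i=1}^b\exp\{-U_i(z_i)-\|z_i-A_i\theta\|^2/(2\rho_i)\}.\tag{2}$$

The $\theta$-marginal $\pi_\rho$ tends to $\pi$ as $\rho\to0$. The DG-LMC algorithm of Plassier et al. (2021) is a Gibbs sampler for (2) in which worker $i$ replaces its conditional draw by $N_i$ steps of Langevin Monte Carlo (LMC) with step-size $\gamma_i$.

The existing analysis removes the two approximations in turn, first $\gamma\to0$ and then $\rho\to0$. The recommended tuning is different. It takes $\gamma_i$ between $0.1$ and $0.5$ times $\rho_i/(1+\rho_iM_i)$, where $M_i$ is the smoothness constant of $U_i$, and $N_i$ proportional to the speed of worker $i$. A user who lowers $\rho$ to gain accuracy therefore keeps $\gamma_i/\rho_i$ essentially fixed. What does the algorithm sample in this regime, and does the answer depend on the speeds of the workers?

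This paper makes four contributions. (1) Section 2 attaches an explicit temperature to each worker and gives a calibration that sets it to one. (2) Section 3 proves contraction for all $N_i$ at the exact worst-case rate. It then identifies the limit law with a non-asymptotic error bound, which is the main result. (3) The same section derives matching upper and lower bounds on the mixing time, which Section 4 compares with earlier work. (4) Section 5 shows that unequal speeds can make DG-LMC select the wrong component of a Gaussian mixture. Proofs are given in the Appendix.

**Notations and conventions.** We write $p=\sum_id_i$, $A\in\mathbb R^{p\times d}$ for the matrix stacking the $A_i$, and $\theta^\star$ for the minimiser of $U$. The tempered posterior is $\pi^{[T]}\propto e^{-U/T}$. Matrix norms are operator norms, and $M^+$ is the pseudo-inverse of $M$. For $M\succ0$, $W_M$ is the Wasserstein distance of order 2 for the norm $\|x\|_M=(x^\top Mx)^{1/2}$. Tildes in $\tilde O$ and $\tilde\Theta$ hide logarithms.

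## 2 DG-LMC and its temperatures

**H1.** The matrix $\sum_iA_i^\top A_i$ is invertible.

Under $\Pi_\rho$, the law of $\theta$ given $z$ is $\mathrm N(\mu(z),Q^{-1})$, with $Q=\sum_iA_i^\top A_i/\rho_i$ and $\mu(z)=Q^{-1}\sum_iA_i^\top z_i/\rho_i$. Set $\alpha_i=\gamma_i/\rho_i\in(0,1]$.

> **Algorithm 1.** Given $z^{(0)}$, repeat for $t=0,1,\dots$
>
> 1. The master draws $\theta^{(t)}\sim\mathrm N(\mu(z^{(t)}),Q^{-1})$.
> 2. Worker $i$ sets $u_i^{(t,0)}=z_i^{(t)}$ and computes, for $0\le k<N_i$ and with independent standard Gaussian $\xi_i^{(t,k)}$,
> $$u_i^{(t,k+1)}=(1-\alpha_i)u_i^{(t,k)}+\alpha_iA_i\theta^{(t)}-\gamma_i\nabla U_i(u_i^{(t,k)})+\sqrt{2\gamma_i\varsigma_i}\,\xi_i^{(t,k)}.$$
> 3. Worker $i$ returns $z_i^{(t+1)}=u_i^{(t,N_i)}$.

*DG-LMC* is the case $\varsigma_i=1$. We call the case $\varsigma_i=1-\alpha_i/2$ *calibrated DG-LMC*. Statements about Algorithm 1 cover both. Define

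$$a_i=(1-\alpha_i)^{N_i},\qquad h_i=\rho_i(1-a_i),\qquad T_i=\frac{1-a_i}2+\frac{(1+a_i)\varsigma_i}{2-\alpha_i},$$

$$G=\sum_iA_i^\top A_i/h_i,\qquad S=\sum_iT_iA_i^\top A_i/h_i.$$

The calibrated algorithm has $T_i=1$. For DG-LMC,

$$T_i=1+\frac{\alpha_i\{1+(1-\alpha_i)^{N_i}\}}{2(2-\alpha_i)}\in\Big[1+\frac{\alpha_i}4,\;1+\frac{\alpha_i}2\Big].\tag{3}$$

The following exact identity, which needs no convexity, explains these definitions.

**Proposition 1.** *Assume H1 and let $x_t=G^{-1}\sum_iA_i^\top z_i^{(t)}/h_i$. Then*

$$G(x_{t+1}-x_t)=-\sum_iA_i^\top\sum_{k<N_i}w_{i,k}\nabla U_i(u_i^{(t,k)})+(2S)^{1/2}Z_t,$$

*where the $Z_t$ are independent standard Gaussian vectors and the weights $w_{i,k}=\gamma_i(1-\alpha_i)^{N_i-1-k}/h_i$ sum to one over $k$.*

For small $\rho$, the points $u_i^{(t,k)}$ lie close to $A_ix_t$. The sequence $x_t$ then discretises

$$G\,\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+(2S)^{1/2}\,\mathrm dB_t.\tag{4}$$

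This equation describes a particle coupled to $b$ heat baths, where bath $i$ has friction $A_i^\top A_i/h_i$ and temperature $T_i$. We denote its invariant law by $\nu$. Multiplying all $\rho_i$ and $\gamma_i$ by a common factor only changes the speed of (4), so it leaves $\nu$ unchanged.

## 3 Detailed analysis

### 3.1 Non-Asymptotic Analysis

**H2.** Each $U_i$ is twice continuously differentiable, with $m_iI\preceq\nabla^2U_i\preceq M_iI$ and $m_i>0$.

Throughout, the step-sizes lie in the range allowed in the definition of DG-LMC, namely $0<\gamma_i\le\rho_i/(1+\rho_iM_i)$.

#### 3.1.1 Convergence Results

Let $\tilde m_i=m_i+1/\rho_i$, $\tilde a_i=(1-\gamma_i\tilde m_i)^{N_i}$, $\tilde h_i=(1-\tilde a_i)/\tilde m_i$ and $\|z\|_*^2=\sum_i\|z_i\|^2/\tilde h_i$. Define $r$ by

$$1-r=\min_{z\ne0,\,\theta}\frac{\sum_i\{m_i\|z_i\|^2+\|z_i-A_i\theta\|^2/\rho_i\}}{\|z\|_*^2}\;\ge\;\min_im_i\tilde h_i.$$

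**Proposition 2.** *Assume H1–H2 and let $N_1,\dots,N_b\ge1$ be arbitrary. Two runs of Algorithm 1 driven by the same noise satisfy*

$$\|z^{(t)}-\bar z^{(t)}\|_*\le r^t\|z^{(0)}-\bar z^{(0)}\|_*.$$

*Hence the chain has a unique invariant law, with a finite second moment. The rate $r$ is attained when $U_i=m_i\|\cdot\|^2/2$, and it is non-increasing in every $N_i$ and $\gamma_i$.*

We denote the $\theta$-marginal of the invariant law by $\pi_{\rho,\gamma,N}$. For several local steps, Plassier et al. (2021) require $N_i\gamma_i$ to be of order $\rho_i^2$, which excludes their recommended tuning, and they describe a smallness condition as necessary. Proposition 2 shows that none is needed.

#### 3.1.2 Quantitative Bounds on the Bias

We measure errors with $W_H$, where $H=\sum_iM_iA_i^\top A_i$. This distance is affine invariant, and $W_2\le W_H/\lambda_{\min}(H)^{1/2}$. Set

$$\eta=\max_ih_iM_i,\quad\lambda=\min_ih_im_i,\quad\beta=\min_i(1-a_i),\quad\kappa=\eta/\lambda,\quad\tau=\eta/\beta.$$

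If $\rho_iM_i$, $\alpha_i$ and $N_i$ do not depend on $i$, then $\kappa=\max_iM_i/m_i$ and $\tau=\rho_iM_i$. The heterogeneity and the overlap of the workers are

$$\zeta^2=\sum_i\frac{\|\nabla U_i(A_i\theta^\star)\|^2}{M_i},\qquad\chi^2=\Big\|\sum_i\big(G^{-1/2}A_i^\top A_iG^{-1/2}/h_i\big)^+\Big\|,$$

with the convention $\chi=\infty$ if some $A_i$ does not have full row rank. Suppose for instance that the $h_i$ are equal. Then $\chi=b$ when all $A_i=I_d$, and $\chi\le k$ when the $A_i$ select coordinates and each coordinate is seen by at most $k$ workers.

**Proposition 3.** *There are universal constants $c_0,C>0$ such that, under H1–H2 and $\kappa\tau\le c_0$,*

$$W_H(\pi_{\rho,\gamma,N},\nu)\le C\kappa\big\{\tau\zeta+\min(\tau\chi\sqrt d,\sqrt{\tau p})\big\}.$$

A common rescaling of $(\rho,\gamma)$ rescales $\tau$ and preserves $\kappa$, $\zeta$ and $\chi$. So $\nu$ is the limit asked for in the introduction. When $\chi<\infty$, the error is linear in the tolerance although no third derivative is assumed. We next compare $\nu$ with the posterior.

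**Proposition 4.** *Assume H1–H2. Then $\nu=\pi^{[T]}$ if and only if $S=TG$. Moreover, with $\bar T=\operatorname{tr}(G^{-1}S)/d\ge\min_iT_i$,*

$$\frac{\bar T-1}3\sqrt{d/\kappa}\;\le\;W_H(\nu,\pi)\;\le\;\frac{\max_iT_i-1}2\sqrt{\kappa d}.$$

By (3), DG-LMC with fixed ratios $\gamma_i/\rho_i$ is inconsistent for *every* target satisfying H1–H2, whatever the $N_i$. The calibrated algorithm is consistent for all of them.

The condition $S=TG$ holds when the $T_i$ agree. It also holds when all $A_i=I_d$, with $T$ the average of the $T_i$ under the weights $1/h_i$. When it fails, the limit is not a tempered posterior.

#### 3.1.3 Mixing Time with Explicit Dependencies

As in Plassier et al. (2021), we start from $z^{(0)}=A\theta^\star$. Let $t_{\rm mix}(\varepsilon)$ be the first time *from which onwards* the law of $\theta^{(t)}$ is within $\varepsilon$ of $\pi$ in $W_H$. A biased chain that only passes near $\pi$ is thus not counted as mixed.

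**Proposition 5.** *Assume H1–H2, let $0<\varepsilon\le\sqrt d$, and put*

$$K_\varepsilon=\frac{\kappa\zeta}\varepsilon+\min\Big(\frac{\kappa\chi\sqrt d}\varepsilon,\frac{\kappa^2p}{\varepsilon^2}\Big),$$

*where $\kappa$ and $\chi$ are computed with $h_i\propto1/M_i$. Take $\rho_i=c/(K_\varepsilon M_i)$ for a small universal $c$, and run either*

- *DG-LMC with $\alpha_i=\varepsilon/(2\sqrt{\kappa d})$ and $N_i=\lceil1/\alpha_i\rceil$, or*
- *calibrated DG-LMC with $\alpha_i=1/2$ and $N_i=1$.*

*Then $t_{\rm mix}(\varepsilon)\le C\kappa K_\varepsilon\log(2\sqrt{\kappa p}/\varepsilon)$ for a universal $C$.*

**Proposition 6.** *Let $A_i=I_d$, $U_i=\|\cdot\|^2/2$ and $\varepsilon\le\sqrt d/64$. For every $b$ and every choice of $(\rho_i,\gamma_i,N_i)_{i\le b}$, DG-LMC satisfies*

$$t_{\rm mix}(\varepsilon)+1\ge\frac{\sqrt d}{4\varepsilon}\log\frac{\sqrt d}{4\varepsilon},\qquad t_{\rm mix}(\varepsilon)\max_iN_i\ge\frac d{156\,\varepsilon^2}\log\frac{\sqrt d}{4\varepsilon}.$$

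*The first bound also holds for calibrated DG-LMC.*

For fixed $b$, the two propositions match in $d$ and $\varepsilon$, including the logarithm. Table 1 summarises the rates.

**Table 1.** Costs up to logarithms, for $p,\zeta^2=O(d)$ and bounded $\kappa$ and $1/\lambda_{\min}(H)$.

| Algorithm and result | Extra assumption | Rounds | Gradients per worker |
|---|---|---|---|
| DG-LMC, Plassier et al. (2021) | none | $d^2/\varepsilon^2$ | $d^3/\varepsilon^4$ |
| DG-LMC, Plassier et al. (2021) | Lipschitz Hessians | $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| DG-LMC, this paper | none | $d/\varepsilon^2$ | $d^{3/2}/\varepsilon^3$ |
| DG-LMC, this paper | $\chi=O(1)$ | $\sqrt d/\varepsilon$ (tight) | $d/\varepsilon^2$ (tight) |
| Calibrated, this paper | $\chi=O(1)$ | $\sqrt d/\varepsilon$ (tight) | $\sqrt d/\varepsilon$ (tight) |

### 3.2 Guidelines for Practitioners

Each worker should multiply its noise variance by $1-\gamma_i/(2\rho_i)$. This costs nothing, leaves the rate $r$ unchanged, and makes the limit equal to $\pi$ whatever the speeds of the workers. Without it, the ratio $\gamma_i/\rho_i$ must be reduced, since by (3) increasing $N_i$ at most halves the excess temperature. Calibration does not remove the bias due to a positive tolerance, so $\rho_iM_i$ must still be small.

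## 4 Related work

### 4.1 Existing results

With exact conditional draws, the Gibbs sampler for (2) preserves $\Pi_\rho$ and no heating occurs. Its convergence is studied by Vono et al. (2022) and Yuan et al. (2023). Faye et al. (2024) and Nguyen and Nguyen (2026) analyse a single overdamped or kinetic Langevin step per iteration at fixed $\rho$.

The closest precursor of Proposition 1 is due to Pereyra et al. (2023). They observe that the scheme with one auxiliary variable and one local step is LMC with a noisy gradient, and they remove that noise by replacing the draw of $\theta$ with its mean. It is also known that gradient noise raises the temperature (Leimkuhler et al., 2019) and that anisotropic noise leads to non-equilibrium steady states (Chaudhari and Soatto, 2018). That non-uniform heating can reorder the wells of a potential goes back to Landauer (1975). The calibrated step is the classical exponential Euler step for the quadratic coupling.

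### 4.2 Comparison with the present work

To our knowledge, the temperatures (3) for general $N_i$, the limit (4), the exact rate $r$ and the lower bounds are new.

Pedrotti and Whalley (2026) proved a first-order bias bound for plain LMC without third derivatives. They exploit cancellations between local errors along a stationary diffusion, in the spirit of Kipnis and Varadhan (1986). Proposition 3 builds on this idea. Their spectral argument uses reversibility, whereas (4) need not be reversible and our gradients are evaluated at perturbed points with long memory. We handle both difficulties with time reversal and a resolvent estimate.

Proposition 6 concerns DG-LMC only, and we do not claim sharp dependence on $\kappa$ or $\chi$. Other algorithms need fewer rounds or queries (Liang et al., 2026; OpenAI, 2026).

## 5 Examples

### 5.1 Toy Gaussian Example

Let $A_i=I_d$ and $U_i=\|\cdot\|^2/2$, and run DG-LMC with a common tuning. Put $\tilde\alpha=\gamma(1+1/\rho)$, so that $\tilde a=(1-\tilde\alpha)^N$ and $r=(1+\tilde a\rho)/(1+\rho)$. By (S11), the ratio of the stationary variance to the posterior variance is

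$$1+\rho+\frac{\tilde\alpha}{2-\tilde\alpha}\cdot\frac{1+\tilde a}{1+r}.$$

For $\rho=1/5$ and $\tilde\alpha=1/4$, it is about $1.328$ when $N=1$ and $1.282$ when $N=10$. As $\rho\to0$, these values tend to the temperatures $1.125$ and $1.075$.

The ratio is strictly decreasing in $N$ whenever $\tilde\alpha<1$. The last assertion of Proposition 2 in Plassier et al. (2021), that the invariant law does not depend on a common $N$, is therefore incorrect. Its proof replaces the value of $\theta$ held fixed during the local steps by a fresh draw.

### 5.2 A Mixture of Three Gaussians

Tempering changes the spread of a posterior but not its global mode. Unequal temperatures can move the mode as well.

**Proposition 7.** *(i) Assume H1. Let $U_i=U_i^0+\varphi_i$, where the $U_i^0$ satisfy H2 and each $\varphi_i\in C^2$ has bounded gradient and Hessian. For small $\delta$, Algorithm 1 with parameters $(\delta\rho,\delta\gamma,N)$ has a unique invariant law, and its $\theta$-marginal converges weakly to $\nu$ as $\delta\to0$.*

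*(ii) Let $b=d=2$, $A_1=I_2$ and $A_2=(1,0)$. Run DG-LMC with a common $\rho$, a common ratio $\alpha\in(0,1)$, and $N_1>N_2$. Put $c_0=(0,0)$, $c_1=(1,0)$ and $c_2=(0,1)$. There exist $\ell_1>\ell_2>\ell_0=0$ such that the targets*

$$\pi_n\propto\sum_{j=0}^2e^{n\ell_j}\,\mathrm N(c_j,I_2/n),\qquad n\ge2,$$

*admit a splitting as in (i) and, as $n\to\infty$,*

$$\pi_n^{[T]}\Rightarrow\delta_{c_1}\ \text{ for every }T>0,\qquad\text{whereas}\qquad\nu_n\Rightarrow\delta_{c_2}.$$

This holds however small $\alpha$ is. With $N_1=N_2$, or after calibration, $\nu_n$ is a tempered or exact posterior and selects $c_1$.

## 6 Conclusion

As its tolerance vanishes under the recommended step-size rule, DG-LMC samples the steady state of (4). This accounts for its bias, its dependence on worker speeds and its gradient complexity. One scalar factor per worker restores the posterior as the limit. The optimal dependence on $\kappa$ and $\chi$ remains open.

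---

# APPENDIX

**Notations and conventions.** We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $\langle\cdot,\cdot\rangle_\nu$, $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. For matrix-valued functions, $\|\cdot\|_\nu$ uses the Frobenius norm. The symbol $\lesssim$ hides universal constants. Round indices are written as subscripts when no worker index is present.

## S1 Proof of Proposition 1

Unrolling the local steps gives

$$z_i^{(t+1)}-z_i^{(t)}=(1-a_i)(A_i\theta^{(t)}-z_i^{(t)})-h_i\sum_kw_{i,k}\nabla U_i(u_i^{(t,k)})+e_i',$$

where $e_i'$ is a centred isotropic Gaussian vector with variance

$$2\gamma_i\varsigma_i\sum_{k<N_i}(1-\alpha_i)^{2k}=\frac{2h_i\varsigma_i(1+a_i)}{2-\alpha_i}\le2h_i.\tag{S1}$$

Multiply by $A_i^\top/h_i$ and sum over $i$. The first terms add up to $Q(\theta^{(t)}-\mu(z^{(t)}))\sim\mathrm N(0,Q)$, which is independent of the $e_i'$ and of the past. The total noise covariance is

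$$\sum_i\Big\{1-a_i+\frac{2\varsigma_i(1+a_i)}{2-\alpha_i}\Big\}\frac{A_i^\top A_i}{h_i}=2S.\qquad\blacksquare$$

## S2 Proof of Proposition 2

Let $y$ and $y'$ be the differences between the two runs before and after a round. At fixed $\theta$, a local step is $(1-\gamma_i\tilde m_i)$-Lipschitz. The two values of $\theta$ differ by $\mu(y)$, so

$$\|y_i'\|\le\tilde a_i\|y_i\|+(\tilde h_i/\rho_i)\|A_i\mu(y)\|.$$

Let $\mathcal Q(z)=\sum_i\tilde a_i\|z_i\|^2/\tilde h_i+\|\mu(z)\|_Q^2$. We have

$$\|z\|_*^2-\mathcal Q(z)=\sum_i\tilde m_i\|z_i\|^2-\|\mu(z)\|_Q^2=\min_\theta\sum_i\{m_i\|z_i\|^2+\|z_i-A_i\theta\|^2/\rho_i\},$$

and hence $r=\max_z\mathcal Q(z)/\|z\|_*^2$. Choose $v_i$ of norm $\|y_i'\|$ in the direction of $A_i\mu(y)$, or in any direction if this vector vanishes. By the Cauchy–Schwarz inequality,

$$\|y'\|_*^2\le\sum_i\frac{\tilde a_i}{\tilde h_i}\|v_i\|\|y_i\|+\mu(v)^\top Q\mu(y)\le\mathcal Q(v)^{1/2}\mathcal Q(y)^{1/2}\le r\|y'\|_*\|y\|_*.$$

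This proves the contraction. Existence of the invariant law follows from the fixed point theorem in Wasserstein space, and uniqueness from the coupling.

For $U_i=m_i\|\cdot\|^2/2$, the map $y\mapsto y'$ is linear and self-adjoint for $\|\cdot\|_*$, with quadratic form $\mathcal Q$. So $r$ is one of its eigenvalues. Finally, $\tilde h_i$ is non-decreasing in $N_i$ and $\gamma_i$, which gives the monotonicity. $\blacksquare$

## S3 Proof of Proposition 3

### S3.1 Normalisation and classical facts

Replace $z_i$ by $(z_i-A_i\theta^\star)/\sqrt{h_i}$ and $\theta$ by $G^{1/2}(\theta-\theta^\star)$. Algorithm 1 keeps its form. The matrix $A_i$ becomes $A_iG^{-1/2}/\sqrt{h_i}$, the pair $(\rho_i,\gamma_i)$ is divided by $h_i$, and $(m_i,M_i)$ is multiplied by $h_i$. The distance $W_H$, the $T_i$ and the constants of Section 3.1.2 do not change.

With $F(z)=\sum_iU_i(z_i)$, we may therefore assume in Sections S3–S5 that

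$$h_i=1,\quad A^\top A=I,\quad\theta^\star=0,\quad\lambda I\preceq\nabla^2F\preceq\eta I,\quad I\preceq S\preceq\tfrac32I,\quad H\preceq\eta I,$$

and $\|\nabla F(0)\|\le\sqrt\eta\,\zeta$. Since $\|A_i\|\le1$, taking a trace in the definition of $\chi$ gives $\chi^2d\ge p\ge d$. We take $c_0\le1/2$, so that $\eta\le\tau\le1/2$ in this section.

Let $(X_t)_{t\in\mathbb R}$ be the stationary solution of (4) and $\mathcal P$ its transition kernel at time one. We use three classical facts.

**(F1)** (Bogachev et al., 2015, Theorem 3.1.2, after a linear change of variables.) Let $\nu$ be an invariant probability for $\operatorname{tr}(\Sigma\nabla^2)+v\cdot\nabla$, with constant $\Sigma\succ0$ and $v\in L^2(\nu)$. Then $\sqrt\nu\in W^{1,2}(\mathbb R^d)$. Moreover, $\nabla\log\nu$ is the orthogonal projection of $\Sigma^{-1}v$ on the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$, for the inner product $\int u^\top\Sigma u'\,\mathrm d\nu$.

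Testing stationarity against $xx^\top$ and against $U$, and using (F1), we get

$$\int(x\nabla U^\top+\nabla Ux^\top)\,\mathrm d\nu=2S,\qquad\|S^{1/2}\nabla\log\nu\|_\nu^2\le\|\nabla U\|_\nu^2=\int\operatorname{tr}(S\nabla^2U)\,\mathrm d\nu\le\tfrac32\eta d.\tag{S2}$$

**(F2)** (Haussmann and Pardoux, 1986.) The drift is Lipschitz and $\nu$ has a positive $C^1$ density, so the time reversal of $X$ is a diffusion with the same noise covariance and drift $\nabla U+2S\nabla\log\nu$. Equivalently, set $\mathrm d\tilde B_t=\mathrm dB_t+(2S)^{1/2}\nabla\log\nu(X_t)\,\mathrm dt$. Then $(\tilde B_t-\tilde B_{t-s})_{s\ge0}$ is a Brownian motion independent of $(X_s)_{s\ge t}$.

**(F3)** The flow of (4) is 1-Lipschitz, so $\mathcal P$ does not increase Lipschitz constants. Since $S\succeq I$, the Bismut formula (Elworthy and Li, 1994) and the Cauchy–Schwarz inequality give $\|\nabla\mathcal P\phi\|^2\le\frac12\{\mathcal P\phi^2-(\mathcal P\phi)^2\}$ for bounded Lipschitz scalar $\phi$.

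### S3.2 Technical lemmata

Let $(z_t)_{t\in\mathbb Z}$ be a stationary version of the chain. The standard Gaussian vector $\omega_t$ gathers all the noise of round $t$, including the master's variable $\xi_t$ in $\theta_t=\mu(z_t)+Q^{-1/2}\xi_t$. For a multi-index $k$ with $0\le k_i<N_i$, put $u_{t,k}=(u_i^{(t,k_i)})_i$ and $w_k=\prod_iw_{i,k_i}$. Define

$$g_t=\sum_kw_k\nabla F(u_{t,k}),\qquad\Gamma=\max_k\|\nabla F(u_{t,k})\|_2<\infty,$$

$$D=\operatorname{diag}((1-a_i)I_{d_i}),\qquad K=I-D+DAQ^{-1}A^\top D,\qquad\mathcal K(v)_t=\sum_{\ell\ge1}(I-K)K^{\ell-1}v_{t-\ell}.$$

**Lemma S1.** *There are vectors $e_t$, linear in $\omega_t$, with $\operatorname{Cov}(e_t)\preceq3I$ and $\operatorname{Cov}(A^\top e_t)=2S$, such that*

$$x_{t+1}=x_t-A^\top g_t+A^\top e_t,\qquad u_{t,k}=Ax_t+Y_{t,k}+R_{t,k},\tag{S3}$$

$$\theta_t=x_t+Q^{-1/2}\xi_t-A^\top D^{-1}\mathcal K(e-g)_t.\tag{S4}$$

*Here $\|R_{t,k}\|_2\le3\Gamma/\beta$ and $Y_{t,k}=\sum_{\ell\ge0}L_{k,\ell}\,\omega_{t-\ell}$, with deterministic matrices satisfying $\|L_{k,0}\|\le\sqrt3$ and $\|L_{k,\ell}\|\le2\sqrt3(1-\beta)^{\ell-1}$ for $\ell\ge1$. In addition, $\operatorname{Cov}(\mathcal K(e)_t)\preceq3D$, and $\|\mathcal K(v)_t\|_2\le\|v_t\|_2$ for every stationary sequence $v$.*

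*Proof.* We have $Q=A^\top DA$ and $(I-K)z=D(z-A\mu(z))$. The symmetric matrix $I-K$ has quadratic form $\min_\theta\|z-A\theta\|_D^2$. With $P_\perp=I-AA^\top$, it follows that

$$KA=A,\qquad\beta P_\perp\preceq I-K\preceq D\preceq I,\qquad\|K^jP_\perp\|\le(1-\beta)^j.$$

Let $D_k=\operatorname{diag}(\{1-(1-\alpha_i)^{k_i}\}I_{d_i})\preceq D$. Unrolling $k_i$ steps in block $i$ gives

$$u_{t,k}=K_kz_t-g_{t,k}+e_{t,k},\qquad K_k=I-D_kD^{-1}(I-K),$$

so $K_kA=A$ and $\|K_k\|\le2$. Each block of $g_{t,k}$ combines local gradients with non-negative weights of total mass at most one. Since $\Gamma^2=\sum_i\max_{k_i}\|\nabla U_i(u_i^{(t,k_i)})\|_2^2$, we get $\|g_{t,k}\|_2\le\Gamma$.

The noise $e_{t,k}$ is the sum of $D_kAQ^{-1/2}\xi_t$, whose covariance is at most $I$, and an independent local noise, whose covariance is at most $2I$ by (S1).

The same computation with $k_i=N_i$ gives $z_{t+1}=Kz_t-g_t+e_t$, and $\operatorname{Cov}(A^\top e_t)=2S$ by Section S1. Since $x_t=A^\top z_t$, stationarity yields

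$$z_t=Ax_t+\sum_{\ell\ge1}K^{\ell-1}P_\perp(e_{t-\ell}-g_{t-\ell}).$$

Substituting into $u_{t,k}$ proves (S3) and its bounds. Equation (S4) follows from $\mu(z_t)=x_t-A^\top D^{-1}(I-K)z_t$.

In an eigenbasis of $K$, the filter $\mathcal K$ acts on each coordinate with non-negative weights of total mass at most one. It therefore does not increase the $L^2$ norm of a stationary sequence. Finally, $\sum_\ell(I-K)^2K^{2\ell-2}\preceq I-K\preceq D$. $\blacksquare$

We now couple the chain with $X$. Write $A^\top e_t=(2S)^{1/2}O\omega_t$ with $OO^\top=I_d$, and realise

$$\omega_t=O^\top(B_{t+1}-B_t)+\omega_t',$$

where the $\omega_t'\sim\mathrm N(0,I-O^\top O)$ are independent of each other and of $B$. By contraction, the chain and $X$ are functions of the past noise, so they are jointly stationary.

Let $\mathcal G_t$ be generated by $(X_s)_{s\ge t}$ and $(\omega_j')_{j\ge t}$. We call standard Gaussian vectors $(\tilde\omega_t)$ *backward innovations* if $\tilde\omega_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t+1}$. By (F2) and (S2), one such sequence is

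$$\tilde\omega_t=O^\top(\tilde B_{t+1}-\tilde B_t)+\omega_t',\qquad\text{with}\quad\|\tilde\omega_t-\omega_t\|_2\le\sqrt{3\eta d}.\tag{S5}$$

**Lemma S2.** *Let $(\tilde\omega_t)$ be any backward innovations and $\tilde Y_t=\sum_{\ell\ge0}L_\ell\tilde\omega_{t-\ell}\in\mathbb R^p$. Suppose that $\sum_\ell\|L_\ell\|$ and $\sum_\ell\|L_\ell\|^2$ are at most $\Lambda$, where $\Lambda\ge1$. Put $q=1-\eta$ and*

$$\Delta_t=A^\top\{\nabla F(AX_{t+1}+\tilde Y_t)-\nabla F(AX_{t+1})\}.$$

*Then $\|\sum_{j\ge0}q^j\Delta_{t-j}\|_2\le\min(\sqrt{\Lambda p},\,7\Lambda\chi\sqrt{\eta d})$.*

*Proof.* The first bound follows from $\|\Delta_t\|_2\le\eta\sqrt{\Lambda p}$. Assume now that $\chi<\infty$. Since $\tilde Y_t$ is independent of $\mathcal G_{t+1}$, we have $\mathbb E[\Delta_t|\mathcal G_{t+1}]=f(X_{t+1})$, where

$$f(x)=A^\top\mathbb E[\nabla F(Ax+\tilde Y_0)-\nabla F(Ax)].$$

The function $f$ is Lipschitz and bounded by $\eta\sqrt{\Lambda p}$.

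*Fluctuations.* Write $\Delta_t-f(X_{t+1})=\sum_{\ell\ge0}\Delta_{t,\ell}$, with $\Delta_{t,\ell}=\mathbb E[\Delta_t|\mathcal G_{t-\ell}]-\mathbb E[\Delta_t|\mathcal G_{t-\ell+1}]$. Given $\mathcal G_{t-\ell+1}$, the first conditional expectation is an $\eta$-Lipschitz function of $L_\ell\tilde\omega_{t-\ell}$. Hence $\|\Delta_{t,\ell}\|_2\le\eta\|L_\ell\|\sqrt p$. For fixed $\ell$ these terms are orthogonal in $t$, and $1-q^2\ge\eta$. Therefore

$$\Big\|\sum_jq^j\{\Delta_{t-j}-f(X_{t+1-j})\}\Big\|_2\le\Lambda\sqrt{\eta p}\le\Lambda\chi\sqrt{\eta d}.\tag{S6}$$

*The mean is a divergence.* Let $\Sigma_i\preceq\Lambda I$ be the covariance of the $i$-th block $\tilde Y^i$ of $\tilde Y_0$. Put $\bar U_i(y)=\frac12\int_0^1\mathbb E\,U_i(y+\sqrt s\,\tilde Y^i)\,\mathrm ds$. The heat equation gives

$$\mathbb E\,U_i(y+\tilde Y^i)-U_i(y)=\operatorname{tr}(\Sigma_i\nabla^2\bar U_i(y)).$$

Since $A_iA_i^+=I$, the function $f$ is the row-wise divergence of

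$$J(x)=\sum_iA_i^\top\nabla^2\bar U_i(A_ix)\,\Sigma_i\,(A_i^+)^\top.$$

For smooth $U_i$ this is the chain rule. In general it holds in the sense of distributions, by mollification. The matrix stacking the $(A_i^+)^\top$ has norm $\chi$, so $\|J\|\le\eta\Lambda\chi/2$.

If $\psi$ is a bounded Lipschitz vector field, then $\psi\nu\in W^{1,1}$ by (F1). Integration by parts and (S2) give

$$|\langle f,\psi\rangle_\nu|\le\tfrac12\eta\Lambda\chi\sqrt d\,\big(\|\nabla\psi\|_\nu+\sqrt{3\eta/2}\,\|\psi\|_\nu\big).\tag{S7}$$

*Resolvent estimate.* The function $\phi=\sum_jq^j\mathcal P^jf$ is bounded and Lipschitz, and $f=\phi-q\mathcal P\phi$. Hence

$$\mathcal I:=\langle f,\phi\rangle_\nu=\eta\|\phi\|_\nu^2+\tfrac q2\|\phi-\mathcal P\phi\|_\nu^2+\tfrac q2\big(\|\phi\|_\nu^2-\|\mathcal P\phi\|_\nu^2\big).$$

All three terms are non-negative and $q\ge1/2$. Together with (F3), this yields

$$\|\phi-\mathcal P\phi\|_\nu^2\le4\mathcal I,\qquad\|\nabla\mathcal P\phi\|_\nu^2\le2\mathcal I,\qquad\eta\|\mathcal P\phi\|_\nu^2\le\mathcal I.$$

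Split $\mathcal I=\langle f,\phi-\mathcal P\phi\rangle_\nu+\langle f,\mathcal P\phi\rangle_\nu$. Bound the first term using $\sup\|f\|$ and the second by (S7). We obtain $\mathcal I\le4\eta\Lambda\chi\sqrt{d\,\mathcal I}$. By stationarity and the Markov property,

$$\Big\|\sum_jq^jf(X_{t+1-j})\Big\|_2^2=\frac{2\mathcal I-\|f\|_\nu^2}{1-q^2}\le32\eta\Lambda^2\chi^2d.$$

Combining this with (S6) completes the proof. $\blacksquare$

### S3.3 Proof of the proposition

Put $\Xi=\min(\chi\sqrt d,\sqrt{p/\tau})\ge\sqrt p$ and $y_t=x_t-X_t$.

**Error recursion.** The noise terms of (S3) and (4) cancel. So

$$y_{t+1}=(I-\mathsf M_t)y_t+\int_0^1A^\top\nabla F(AX_{t+s})\,\mathrm ds-\sum_kw_kA^\top\nabla F(AX_t+Y_{t,k}+R_{t,k}),$$

where $\mathsf M_t$ is an average of matrices $A^\top\nabla^2F(\cdot)A$, so that $\lambda I\preceq\mathsf M_t\preceq\eta I$.

Let $\tilde Y_{t,k}$ be obtained from $Y_{t,k}-AA^\top e_t$ by replacing every $\omega_j$ with the vector $\tilde\omega_j$ of (S5). For $s\in(0,1)$, let $\tilde Y_{t,s}=-A(2S)^{1/2}(\tilde B_{t+1}-\tilde B_{t+s})$. By (4), (S2) and (S5),

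$$\|AX_t+Y_{t,k}-AX_{t+1}-\tilde Y_{t,k}\|_2\lesssim\sqrt{\eta d}/\beta,\qquad\|AX_{t+s}-AX_{t+1}-\tilde Y_{t,s}\|_2\lesssim\sqrt{\eta d}.$$

Both families satisfy the hypotheses of Lemma S2 with $\Lambda=24/\beta$. For the second, the innovations are $(\tilde B_{t+1}-\tilde B_{t+s})/\sqrt{1-s}$. Denote the corresponding differences by $\Delta_t^k$ and $\Delta_t^s$. Then

$$y_{t+1}=(I-\mathsf M_t)y_t+\bar\Delta_t+R_t',\qquad\bar\Delta_t=\int_0^1\Delta_t^s\,\mathrm ds-\sum_kw_k\Delta_t^k,$$

with $\|R_t'\|_2\lesssim\eta(\Gamma+\sqrt{\eta d})/\beta$.

Let $\sigma_t=\sum_{j\ge0}(1-\eta)^j\bar\Delta_{t-1-j}$. Lemma S2 gives $\|\sigma_t\|_2\lesssim\sqrt\eta\,\Xi/\beta$. Moreover,

$$y_{t+1}-\sigma_{t+1}=(I-\mathsf M_t)(y_t-\sigma_t)+(\eta I-\mathsf M_t)\sigma_t+R_t'.$$

By stationarity, $\lambda\|y_t-\sigma_t\|_2\le\eta\|\sigma_t\|_2+\|R_t'\|_2$. Hence

$$\|y_t\|_2\lesssim\kappa(\sqrt\eta\,\Xi+\Gamma)/\beta.\tag{S8}$$

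**Bound on $\Gamma$.** Co-coercivity of $\nabla F$, the identity $A^\top\nabla F(0)=0$ and (S2) give

$$\|\nabla F(AX_t)-\nabla F(0)\|_2^2\le\eta\,\mathbb E\langle X_t,\nabla U(X_t)\rangle\le3\eta d/2.$$

Using (S3), (S8) and $\|Y_{t,k}\|_2\lesssim\sqrt{p/\beta}$, we find

$$\Gamma\lesssim\sqrt\eta\,\zeta+\sqrt{\eta d}+\eta\big(\|y_t\|_2+\sqrt{p/\beta}+\Gamma/\beta\big)\lesssim\sqrt\eta(\zeta+\Xi)+\kappa\tau\Gamma.$$

For small $c_0$, the last term is absorbed by the left-hand side. Therefore

$$\Gamma\lesssim\sqrt\eta(\zeta+\Xi),\qquad\sqrt\eta\,\|y_t\|_2\lesssim\kappa\tau(\zeta+\Xi).\tag{S9}$$

Since $z_t=u_{t,0}$ and $\lambda\|X_t\|_2^2\le3d/2$, we also record that

$$\sqrt\eta\,\|z_t\|_2\lesssim\sqrt{\kappa p}+\kappa\tau(\zeta+\Xi).\tag{S10}$$

**From $x_t$ to $\theta_t$.** Let $\tilde e_j$ be $e_j$ with $\omega_j$ replaced by $\tilde\omega_j$, and put $Z=Q^{-1/2}\xi_t-A^\top D^{-1}\mathcal K(\tilde e)_t$. By (S4), (S5) and the contraction property of $\mathcal K$,

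$$\|\theta_t-X_t-Z\|_2\lesssim\|y_t\|_2+(\Gamma+\sqrt{\eta d})/\beta.$$

The sequence $(\tilde\omega_j)_{j<t}$ is independent of $X_t$, and $\xi_t$ is independent of this pair. So $Z$ is independent of $X_t$, and it is centred Gaussian with covariance $\Sigma\preceq(4/\beta)I$.

The curve $\nu_s=\nu*\mathrm N(0,s\Sigma)$ solves the continuity equation with velocity $-\frac12\Sigma\nabla\log\nu_s$. Convolution does not increase Fisher information. Hence

$$W_2(\nu_1,\nu)\le\tfrac12\|\Sigma\|\,\|\nabla\log\nu\|_\nu\lesssim\sqrt{\eta d}/\beta.$$

Since $W_H\le\sqrt\eta\,W_2$, these bounds and (S9) give $W_H(\pi_{\rho,\gamma,N},\nu)\lesssim\kappa\tau(\zeta+\Xi)$, as claimed. $\blacksquare$

## S4 Proof of Proposition 4

If $S=TI$, then (4) is a Langevin diffusion for $\pi^{[T]}$. Conversely, integration by parts gives $\int x\nabla U^\top\mathrm d\pi^{[T]}=TI$. So $\nu=\pi^{[T]}$ and (S2) force $S=TI$.

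For the lower bound, let $f(x)=\langle x,\nabla U(x)\rangle$. Then $\nu(f)=\bar Td\le3d/2$ and $\pi(f)=d$. Since $H/\kappa\preceq\nabla^2U\preceq H$,

$$\|x\|_H^2\le\kappa f(x),\qquad|f(x)-f(x')|\le\|x-x'\|_H(\|x\|_H+\|x'\|_H).$$

An optimal coupling gives $(\bar T-1)d\le3\sqrt{\kappa d}\,W_H(\nu,\pi)$.

For the upper bound, drive (4) and its version $X'$ with $S=I$ by the same Brownian motion. Itô's formula gives

$$\tfrac{\mathrm d}{\mathrm dt}\|X_t-X_t'\|_2^2\le-2\lambda\|X_t-X_t'\|_2^2+2d\big(\max_i\sqrt{T_i}-1\big)^2.$$

Let $t\to\infty$, and use $H\preceq\eta I$ and $\sqrt T-1\le(T-1)/2$. $\blacksquare$

## S5 Proof of Proposition 5

Both tunings have $\tau=c/K_\varepsilon\le c/\kappa$ and $\beta\ge1/2$. Their step-sizes are admissible because $\alpha_i\le1/2$. For small $c$, Proposition 3 gives $W_H(\pi_{\rho,\gamma,N},\nu)\le\varepsilon/3$. Proposition 4 and (3) give $W_H(\nu,\pi)\le\varepsilon/8$.

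In normalised coordinates, $H=\tau Q$ and $D=\beta I$, so $\|\mu(z)\|_H^2\le\eta\|z\|^2$. Also $1/(1+\rho_im_i)\le\tilde h_i\le1$, which implies $\tilde h_i\ge1/2$ and $r\le1-\lambda/2$. Couple the chain started at $0$ with a stationary one. By Proposition 2 and (S10),

$$W_H(\operatorname{law}\theta_t,\pi_{\rho,\gamma,N})\lesssim e^{-\lambda t/2}\sqrt{\kappa p}.$$

The claim follows from $\lambda=\beta\tau/\kappa\ge c/(2\kappa K_\varepsilon)$. $\blacksquare$

## S6 Proof of Proposition 6

We use the original units. The coordinates are independent and identically distributed, so we consider one of them. Put

$$c_i=\frac1{1+\rho_i},\quad\tilde\alpha_i=\frac{\gamma_i}{\rho_ic_i},\quad Q=\sum_i\frac1{\rho_i},\quad q_i=\frac1{\rho_iQ},\quad\bar c=q^\top c.$$

One round of worker $i$ reads

$$z_i'=\tilde a_iz_i+(1-\tilde a_i)c_i\theta+\mathrm N\big(0,\rho_ic_i(1-\tilde a_i^2)+v_i\big),\qquad v_i=\rho_ic_i(1-\tilde a_i^2)\Big(\frac{2\varsigma_i}{2-\tilde\alpha_i}-1\Big)\ge0.$$

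Thus $z$ is a Gaussian autoregression with matrix $\tilde K=\operatorname{diag}(\tilde a)+\operatorname{diag}(1-\tilde a)\,cq^\top$.

Without the excess variances $v_i$, the update would preserve the conditional law $\mathrm N(c_i\theta,\rho_ic_i)$, and hence $\Pi_\rho$. Under $\Pi_\rho$, the variance of $\theta$ is $V_\rho=1/\sum_ic_i\ge1/b$, and $\operatorname{Cov}(z)\succeq V_\rho cc^\top$. The stationary covariance $C_\infty$ of $z$ exceeds this one by $\sum_j\tilde K^j\operatorname{diag}(v)(\tilde K^j)^\top$. The covariance at time $t$ is $C_\infty-\tilde K^tC_\infty(\tilde K^t)^\top$.

Writing $V_t=\operatorname{Var}\theta_t$ and $\phi(t)=q^\top\tilde K^tc$, we obtain

$$V_\infty-V_\rho=\sum_{j\ge0}\sum_i(q^\top\tilde K^j)_i^2\,v_i,\qquad V_\infty-V_t\ge V_\rho\,\phi(t)^2.\tag{S11}$$

Let $\delta=\varepsilon/\sqrt d\le1/64$ and $L=\log(1/(4\delta))$, and suppose that $t=t_{\rm mix}(\varepsilon)$ is finite. Both $\sqrt{bV_t}$ and $\sqrt{bV_\infty}$ then lie within $\delta$ of $1$. By (S11),

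$$\phi(t)\le2\sqrt\delta=e^{-L/2},\qquad V_\infty/V_\rho-1\le3\delta,\qquad\bar c\ge\frac1b\sum_ic_i\ge(1+\delta)^{-2}.$$

The first inequality for $\bar c$ is Chebyshev's sum inequality, since $q_i$ and $c_i$ both decrease with $\rho_i$.

**Rounds.** The matrix $\tilde K$ has non-negative entries, and $\tilde Kc\ge\bar c\,c$ entrywise. So $\phi(t)\ge\bar c^{\,t+1}\ge e^{-2\delta(t+1)}$, which gives $t+1\ge L/(4\delta)$.

**Gradients.** Let $\Omega=\operatorname{diag}(q_i/\{(1-\tilde a_i)c_i\})$. Then $\Omega\tilde K$ is symmetric and positive semi-definite, and

$$q=\Omega(I-\tilde K)c/(1-\bar c).\tag{S12}$$

By the spectral theorem, $\phi(j)=\int_{[0,1]}x^j\,\mathrm d\mathfrak m(x)$ for a positive measure $\mathfrak m$ of mass $\bar c\le1$. Hölder's inequality gives $\phi(s)\le\phi(t)^{s/t}$ for $s\le t$. Take $s=\lceil t\log(16)/L\rceil\le t$. Then $\phi(s)\le1/4$, and the bound on rounds implies $s\le6t/L$.

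By (S12), the following sum telescopes:

$$\sum_{j<s}(q^\top\tilde K^j)_i=\frac{q_i(1-k_i)}{(1-\tilde a_i)(1-\bar c)},\qquad k_i=(\tilde K^sc)_i/c_i.$$

For DG-LMC, the inequality $1-\tilde a_i\le N_i\tilde\alpha_i$ gives $v_i\ge\rho_ic_i(1-\tilde a_i)^2/(2\bar N)$, where $\bar N=\max_iN_i$. Apply the Cauchy–Schwarz inequality to the first $s$ terms of (S11). Using $(1-k_i)^2\ge1-2k_i$ and $Q(1-\bar c)=1/V_\rho$, we find

$$3\delta\ge\frac{V_\infty-V_\rho}{V_\rho}\ge\frac{\bar c-2\phi(s)}{2s\bar N(1-\bar c)}\ge\frac{15/32}{4s\bar N\delta}.$$

Hence $s\bar N\ge1/(26\delta^2)$, and $t\bar N\ge L/(156\delta^2)$. $\blacksquare$

## S7 Proof of Proposition 7

Let $\mathcal L$ be the generator of (4) for $\delta=1$. This diffusion is elliptic, with a Lipschitz drift that is dissipative at infinity. So $\nu$ exists, is unique and has moments of all orders. By Echeverría (1982), it is the only probability measure with $\int\mathcal L\phi\,\mathrm d\nu=0$ for all $\phi\in C_c^\infty$.

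### S7.1 Proof of (i)

Drive the chains for $(U_i)$ and $(U_i^0)$ by the same noise, starting from a stationary state of the second. From a common state, their updates over one round differ by at most $\tilde h_i\|\nabla\varphi_i\|_\infty=O(\delta)$ in block $i$. All $\tilde h_i$ are of order $\delta$, and $1-r\ge\min_im_i\tilde h_i$. By Proposition 2, the distance between the chains is therefore bounded uniformly in time and in $\delta$.

By (S10), the second chain has a second moment bounded uniformly in $\delta$, in the original units. The Krylov–Bogoliubov theorem gives an invariant law for the first chain with the same property. It is unique because the transition density is positive.

Lemma S1 uses only stationarity and second moments. In the original units, it shows that $\|u_{t,k}-Ax_t\|_2$ and $\|\theta_t-x_t\|_2$ are $O(\sqrt\delta)$. For $\phi\in C_c^\infty$, Proposition 1 and a Taylor expansion then give

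$$0=\delta^{-1}\mathbb E[\phi(x_1)-\phi(x_0)]=\mathbb E\,\mathcal L\phi(x_0)+O(\sqrt\delta).$$

The laws of $x_0$ are tight, and every limit point must be $\nu$. The same holds for $\theta_0$. $\blacksquare$

### S7.2 Proof of (ii)

Here $G$ is diagonal and $G^{-1}S=\mathsf T=\operatorname{diag}(\mathsf T_1,\mathsf T_2)$. We have $\mathsf T_2=T_1$, while $\mathsf T_1$ is a strict convex combination of $T_1$ and $T_2$. By (3), $1<\mathsf T_2<\mathsf T_1\le3/2$. Choose

$$0<\ell_2<\ell_1\le0.01\qquad\text{with}\qquad\ell_1/\mathsf T_1<\ell_2/\mathsf T_2.$$

The potential is

$$U(x)=-\log\sum_{j=0}^2e^{n\ell_j-n\|x-c_j\|^2/2}=\frac{n\|x\|^2}2-L(x),\qquad L(x)=\log\Big(1+\sum_{j=1}^2e^{n(x_j-1/2+\ell_j)}\Big).$$

The splitting $U_2(z)=z^2/2$, $U_1(x)=U(x)-x_1^2/2$ satisfies the hypotheses of (i). Also $U/n$ converges uniformly to $\min_j\{\|x-c_j\|^2/2-\ell_j\}$, whose only minimiser is $c_1$. This proves the claim on $\pi_n^{[T]}$. Below, $C$ and $c$ are positive constants independent of $n$.

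**Moments.** Let $p_j=\exp\{U+n\ell_j-n\|x-c_j\|^2/2\}$ be the component probabilities at $x$, and let $\varrho(x)=\min_j\|x-c_j\|$. Denote by $\mathsf C$ the covariance of the points $c_j$ under the weights $p_j$. Then

$$\nabla^2U=nI-n^2\mathsf C,\qquad\|\nabla U\|^2+n^2\operatorname{tr}\mathsf C=n^2\sum_jp_j\|x-c_j\|^2\ge n^2\varrho^2.$$

For $s\in\{0,0.65\}$ we have $s\mathsf T\prec I$, and so

$$\operatorname{tr}(G^{-1}\mathsf T\nabla^2U)-\nabla U^\top G^{-1}(I-s\mathsf T)\nabla U\le Cn-cn^2\varrho^2.$$

The left-hand side equals $\mathcal LU$ for $s=0$, and $\mathcal L(e^{sU})/(se^{sU})$ for $s=0.65$. Since $U\le n\varrho^2/2$, the second case implies $\mathcal Le^{sU}\le n(C-e^{sU})$. These two drift inequalities give

$$\nu_n(\varrho^2)\le C/n,\qquad\nu_n(e^{0.65U})\le C.\tag{S13}$$

In particular, $\nu_n$ concentrates on $\{c_0,c_1,c_2\}$.

**An approximate potential for $\nu_n$.** Set

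$$\Psi(x)=\sum_{j=1}^2\frac1{\mathsf T_j}\Big(\frac{nx_j^2}2-\frac{p_j}{p_1+p_2}L\Big).$$

Using $p_1+p_2=1-e^{-L}$, differentiation gives, for $j=1,2$,

$$\Big|\partial_j\Psi-\frac{\partial_jU}{\mathsf T_j}\Big|=n\Big(\frac1{\mathsf T_2}-\frac1{\mathsf T_1}\Big)\frac{p_1p_2}{p_1+p_2}\Big(\frac L{1-e^{-L}}-1\Big)\le nL\sqrt{p_1p_2}.$$

Since $\|x-c_1\|^2+\|x-c_2\|^2\ge1$, we have $p_1p_2\le(p_1p_2)^{0.3}\le e^{0.6U-0.144n}$. Moreover $L\le\log3+n\|x\|$, which gives $L^2\le Cn^2(1+U_+)$.

By (F1), $\nabla\log\nu_n+\nabla\Psi$ is an orthogonal projection of $\nabla\Psi-\mathsf T^{-1}\nabla U$. With $\psi=(\nu_ne^\Psi)^{1/2}$, it follows from (S13) that

$$\int\|\nabla\psi\|^2e^{-\Psi}\,\mathrm dx\le Cn^4e^{-0.144n}.\tag{S14}$$

**Comparison of the wells.** Let $\mathcal O$ be a thin neighbourhood of $[c_0,c_1]\cup[c_0,c_2]$, and let $\mathcal O_j\subset\mathcal O$ be small discs of equal radius around the $c_j$. These sets do not depend on $n$. On $\mathcal O$, the function $\Psi/n$ converges uniformly to

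$$w(x)=\sum_{j=1}^2\{x_j^2/2-(x_j-1/2+\ell_j)_+\}/\mathsf T_j.$$

On the two segments $w\le1/8$. So $\Psi\le0.13n$ on $\mathcal O$ for large $n$, provided $\mathcal O$ is thin enough. Let $\bar\psi$ be the mean of $\psi$ on $\mathcal O$. The Poincaré inequality on this connected Lipschitz domain and (S14) give

$$\int_{\mathcal O}(\psi-\bar\psi)^2\,\mathrm dx\le Cn^4e^{-0.014n}.$$

Since $\int_{\mathcal O_2}\psi^2\,\mathrm dx\le\exp(\sup_{\mathcal O_2}\Psi)$, we conclude that

$$\nu_n(\mathcal O_j)\le C\exp\big(-\inf\nolimits_{\mathcal O_j}\Psi\big)\Big\{\exp\big(\sup\nolimits_{\mathcal O_2}\Psi\big)+n^4e^{-0.014n}\Big\}.$$

Finally, $w(c_j)=-\ell_j/\mathsf T_j$ for $j=1,2$, so $-0.01\le w(c_2)<w(c_1)<w(c_0)=0$. For small enough discs, the right-hand side therefore tends to zero for $j=0$ and $j=1$. Together with (S13), this proves $\nu_n\Rightarrow\delta_{c_2}$. $\blacksquare$
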